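# Self-excited Dynamics of Tube-based Robust Economic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based economic model predictive control (MPC) commonly re-optimizes its nominal initial state at every step. We ask what the closed loop does if the disturbance for which the tube was designed never occurs. We consider controllable linear systems with a strictly convex quadratic cost, an interior optimal steady state, small tubes and terminal conditions. If the steady-state Lagrange multiplier is zero, the state converges at finite cost. If it is nonzero and the system has at least $2d+4$ independent inputs, every Lipschitz self-map of the $d$-dimensional cube can occur. For all sufficiently small disturbance sets, a valid tube design makes an affine function of the state iterate this map exactly on an attracting set. This remains true without terminal conditions, for long horizons and inactive constraints. A circle criterion excludes such behavior, and examples with minimal invariant tubes are chaotic arbitrarily close to its threshold.

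## 1. INTRODUCTION

Economic MPC minimizes a cost that need not be smallest at the optimal steady state (Amrit et al., 2011). Under strict dissipativity, the nominal closed loop nevertheless approaches this steady state with nearly optimal non-averaged performance (Grüne and Stieler, 2014; Grüne and Panin, 2015).

Disturbances can be handled by confining the real state to a tube around a nominal state. Following Mayne et al. (2005), the nominal initial state is often a decision variable, as in the economic schemes of Bayer et al. (2014, 2016, 2018) and Schwenkel et al. (2020). Klöppelt et al. (2021) proved non-averaged and transient performance bounds for these schemes. They stress that the resulting nominal sequence need not be a trajectory of the nominal system. They obtain its convergence from a second dissipation inequality, imposed along the closed loop. When the original stage cost is optimized, their bounds on the real cost contain a term proportional to elapsed time. This term depends on the tube, but not on whether any disturbance acts.

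This suggests a question: *which motions can the re-optimized initial state produce by itself, when no disturbance acts?* We answer it for linear systems with a strictly convex quadratic cost and an interior optimal steady state.

- With terminal conditions and the original stage cost, closed-loop dissipativity forces the steady-state multiplier to vanish. For a zero multiplier, the undisturbed loop converges at finite cost (Proposition 1).
- For a nonzero multiplier and at least $2d+4$ independent inputs, the undisturbed loop can reproduce any Lipschitz map of $[0,1]^d$ (Theorem 1). The plant, cost, constraints and sufficiently small disturbance set are given. Only the tube and its feedback gain are chosen. The result covers the original and the averaged stage cost and, under a generic condition, the worst-case stage cost. The first two cases extend to schemes without terminal conditions, for long horizons and inactive constraints (Theorem 3).
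- A circle criterion on the gain guarantees convergence for every admissible tube, and its constant cannot be increased (Theorem 2).

The closest earlier observation is due to Villanueva et al. (2020). They show by example that tube MPC with a free initial set can fail to be asymptotically stable unless an initial cost is added. Zanon and Faulwasser (2018) trace the loss of asymptotic stability in nominal schemes without terminal conditions to the same multiplier. Inverse parametric optimization realizes a prescribed feedback law by constructing a cost and constraints for it (Baes et al., 2008; Hempel et al., 2013). Löfberg (2026) reduces saturated linear systems to linear MPC to show that global stability is undecidable. In Theorem 1, the cost is prescribed, the nominal controller is the optimal linear one, and no state or input constraint is active. To our knowledge, the dynamics that a tube can create in this situation have not been studied.

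Section 2 fixes the setting and Section 3 develops the tools. Sections 4 and 5 treat the schemes with and without terminal conditions. Section 6 contains explicit examples, and Section 7 concludes.

*Notation:* We write $\oplus$ for the Minkowski sum, $\mathbb B_\sigma(c)$ for a closed ball, and $\Pi_S$ for the nearest-point projection onto a closed convex set $S$. Norms, projections and orthogonality in $\mathbb R^n$ refer to $\langle x,y\rangle=x^\top Py$, with $P$ defined below. Moreover, $\|u\|_H^2=u^\top Hu$, and $\operatorname{sat}$ clips each component to $[-1,1]$.

## 2. PROBLEM SETUP

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t) \tag{1}$$
with $(x(t),u(t))\in\mathbb Z\subset\mathbb R^n\times\mathbb R^m$ and $w(t)\in\mathbb W$, and the stage cost
$$L(x,u)=x^\top Qx+u^\top Ru+2p^\top(x-Ax-Bu). \tag{2}$$

**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{rank}B=m$, and $Q,R\succ0$. The sets $\mathbb Z$ and $\mathbb W$ are compact and convex, and contain the origin in their interiors.

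Any cost $x^\top Qx+u^\top Ru$ plus affine terms takes the form (2), up to a constant, once an interior optimal steady state is moved to the origin. Up to scaling, $p$ is the Lagrange multiplier of the steady-state equation. We have $p=0$ exactly if the optimal steady state minimizes $L$ over all pairs $(x,u)$, which is the tracking case. Let $\bar w=\max_{w\in\mathbb W}\|w\|$.

Let $P\succ0$ solve the algebraic Riccati equation for $(A,B,Q,R)$, and set
$$H=R+B^\top PB,\quad K_*=-H^{-1}B^\top PA,\quad A_*=A+BK_*,\quad q=P^{-1}p.$$
Then $\theta:=\|A_*\|<1$. The function $V(x)=\|x+q\|^2-\|q\|^2$ satisfies
$$L(x,u)+V(Ax+Bu)-V(x)=\|u-K_*x\|_H^2. \tag{3}$$

The controller is that of Klöppelt et al. (2021). It uses $u=Kx+v$, where $A_K=A+BK$ is Schur, and a *tube*, that is, a nonempty compact convex set $\Omega$ with
$$A_K\Omega\oplus\mathbb W\subseteq\Omega. \tag{4}$$
This implies $0\in\Omega$ and hence $\mathbb W\subseteq\Omega$. We put $F=K-K_*$ and
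$$\bar{\mathbb Z}=\{(z,v)\mid (z+e,K(z+e)+v)\in\mathbb Z\ \ \forall e\in\Omega\}.$$
The optimized stage cost $\ell$ is one of
$$L_\pi(z,v)=L(z,Kz+v),\qquad L_\pi^{\rm int}(z,v)=\int_\Omega L_\pi(z+e,v)\,\mathrm de,\qquad L_\pi^{\max}(z,v)=\max_{e\in\Omega}L_\pi(z+e,v).$$
The nominal optimal control problem (OCP) is
$$V_N(z_0)=\min\ \sum_{k=0}^{N-1}\ell(z_k,v_k)+V_{\rm f}(z_N) \tag{5}$$
subject to $z_{k+1}=A_Kz_k+Bv_k$, $(z_k,v_k)\in\bar{\mathbb Z}$ and $z_N\in\mathbb X_{\rm f}$.

**Algorithm 1.** At time $t$, solve
$$\min_{z_0}V_N(z_0)\quad\text{s.t.}\quad x(t)-z_0\in\Omega. \tag{6}$$
Call the minimizer $z(t)$, and apply $u(t)=Kx(t)+v_0$ with the corresponding first input $v_0$.

The *undisturbed closed loop* is Algorithm 1, designed for $\mathbb W$ and run with $w\equiv0$. Its real performance is $\mathcal J_T=\sum_{t=0}^{T-1}L(x(t),u(t))$.

Unless stated otherwise, $\ell=L_\pi$, $V_{\rm f}=V$ and $\mathbb X_{\rm f}=\mathbb B_r(0)$. Here $r>0$ is such that $(z,K_*z)\in\operatorname{int}\mathbb Z$ on $\mathbb X_{\rm f}$. If $\Omega=-\Omega$, then $L_\pi^{\rm int}$ is a positive multiple of $L_\pi$ plus a constant. With $V_{\rm f}$ scaled accordingly, the two costs give the same controller.

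**Definition 1.** The design $(K,\Omega)$ is *admissible* if $\Omega\subseteq\mathbb B_{(1-\theta)r/2}(0)$ and $(z+e,K_*z+Ke)\in\operatorname{int}\mathbb Z$ for all $z\in\mathbb X_{\rm f}$ and $e\in\Omega$. We write $\mathbb D=\mathbb B_{(1+\theta)r/2}(0)$.

For a fixed stabilizing $K$, every sufficiently small tube is admissible.

The nominal system is strictly dissipative. Indeed, with $\lambda(z)=-2p^\top z$ and a positive definite function $\alpha$,
$$\lambda(z^+)-\lambda(z)\le \ell(z,v)-\alpha(z,v) \tag{7}$$
holds for $z^+=A_Kz+Bv$ on $\bar{\mathbb Z}$. *Closed-loop dissipativity* (Klöppelt et al., 2021, Assumption 7) asks for more. Some storage function of the nominal system must also satisfy (7) when $v$ is the optimal first input at $z$ and $z^+$ solves (6) for any state in $\{A_Kz+Bv\}\oplus\Omega$. We do not assume this.

Throughout, $g:[0,1]^d\to[0,1]^d$ is a Lipschitz map. We extend it to $\mathbb R^d$ by clipping its argument to the cube.

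**Definition 2.** An autonomous system *reproduces* $g$ if there are a compact forward invariant set $\Lambda$, an open set $\mathcal O\supset\Lambda$ and an affine map $Y$ with $Y(\Lambda)=[0,1]^d$ such that $y(t)=Y(x(t))$ has the following properties.

1. If $x(0)\in\Lambda$, then $y(t+1)=g(y(t))$ for all $t$.
2. If $x(0)\in\mathcal O$, then $\operatorname{dist}(x(t),\Lambda)$ and $y(t+1)-g(y(t))$ tend to zero exponentially.

## 3. PRELIMINARY RESULTS

We first write the closed loop as a linear system in feedback with a projection.

**Lemma 1.** Let Assumption 1 hold, let $(K,\Omega)$ be admissible, and let $N\ge1$. Then $\mathbb D$ is robustly forward invariant. On $\mathbb D$, the closed loop is
$$x^+=A_*x+BFe+w,\qquad e=x-z=\Pi_\Omega(x+q). \tag{8}$$
For $w\equiv0$,
$$\mathcal J_T=V(x(0))-V(x(T))+\sum_{t=0}^{T-1}\|Fe(t)\|_H^2. \tag{9}$$

*Proof.* By (3), the objective in (5) equals $V(z_0)+\sum_k\|Fz_k+v_k\|_H^2$. Hence $V_N\ge V$. On $\mathbb X_{\rm f}$, equality is attained, and only by $v_k=-Fz_k$.

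The unique minimizer of $V(x-e)$ over $\Omega$ is $e=\Pi_\Omega(x+q)$. For $x\in\mathbb D$, the point $z=x-e$ lies in $\mathbb X_{\rm f}$, so it solves (6). Thus $u=K_*x+Fe$, which gives (8) and, by (3), also (9). Finally, $x^+\in\{A_*z\}\oplus\Omega$, so $\|x^+\|\le\theta r+(1-\theta)r/2$. ∎

The next result shows which problems closed-loop dissipativity can cover. Part (ii) is the argument of Mayne et al. (2005).

**Proposition 1.** Let the hypotheses of Lemma 1 hold.

(i) Closed-loop dissipativity implies $p=0$.

(ii) If $p=0$, every undisturbed solution in $\mathbb D$ converges exponentially to zero, and $\mathcal J_T$ is bounded.

*Proof.* (i) Take $z=0$, where the optimal input is zero, and the successor state $x=0$. The resulting minimizer $z^+=-\Pi_\Omega(q)$ must satisfy $\lambda(z^+)\le\lambda(0)$.

Starting from $z^+$, follow the feedback $K_*$ for $T$ steps and then steer to zero in $n$ steps. For large $T$ this nominal trajectory is feasible, and its cost tends to $V(z^+)$. Summing (7) along it gives $0\le\lambda(0)-\lambda(z^+)\le V(z^+)$. But $V(z^+)=\min_{e\in\Omega}V(-e)$ is negative if $p\ne0$, because $0\in\operatorname{int}\Omega$.

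(ii) The point $A_*z(t)$ is feasible in (6) at time $t+1$, so $\|z(t+1)\|\le\theta\|z(t)\|$. Since $x^+=A_Kx-BFz$, both $x$ and $e$ decay exponentially. Now use (9). ∎

From here on, $p\neq0$ is the case of interest. The next lemma finds $d$ delay lines inside the plant that are orthogonal to $q$. It uses the standard construction of controlled invariant subspaces (Wonham, 1985).

**Lemma 2.** Let $m\ge2d+4$. There are an $A_*$-invariant subspace $\mathcal S$ and subspaces
$$\mathcal R\subseteq\mathcal S\cap q^\perp,\qquad \mathcal I\subseteq\mathcal S\cap\operatorname{im}B,\qquad \mathcal U\subseteq\mathcal S^\perp\cap q^\perp$$
with $\dim\mathcal I=\dim\mathcal U=d+1$ and the following property. In a suitable basis of $\mathcal R$, with coordinates $\xi_{ij}$ for $1\le i\le d$ and $1\le j\le n_i$, the map $G:\mathcal R\to\mathcal R$ given by
$$G(\xi)_{i1}=g_i(\xi_{11},\dots,\xi_{d1}),\qquad G(\xi)_{ij}=\xi_{i,j-1}\quad(j\ge2) \tag{10}$$
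satisfies $\phi(\xi):=G(\xi)-A_*\xi\in\mathcal I$.

*Proof.* By the real Schur form, $A_*$ has an invariant subspace $\mathcal S$ of codimension $d+2$ or $d+3$. Then $\mathcal S\cap\operatorname{im}B$ and $\mathcal S^\perp\cap q^\perp$ both have dimension at least $d+1$. Choose $\mathcal I$ and $\mathcal U$ in them.

We next find a matrix $A'$ with $\operatorname{im}(A'-A_*)\subseteq\mathcal I$ and an $A'$-invariant subspace $\mathcal V\subseteq\mathcal S\cap q^\perp$ with $\dim(\mathcal V\cap\mathcal I)\ge d$. If $A_*^j\mathcal I\perp q$ for all $j\ge0$, take $A'=A_*$ and $\mathcal V=\sum_jA_*^j\mathcal I$. Otherwise, let $k$ be the first index for which this fails, and pick $b\in\mathcal I$ with $\langle q,A_*^kb\rangle=1$. Set
$$\mathcal V=\{x\in\mathcal S\mid\langle q,A_*^jx\rangle=0,\ 0\le j\le k\},\qquad A'x=A_*x-\langle q,A_*^{k+1}x\rangle b.$$
Substitution shows $A'\mathcal V\subseteq\mathcal V$. Only the condition with $j=k$ restricts $\mathcal I$, so $\dim(\mathcal V\cap\mathcal I)=d$.

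Let $B'$ consist of $d$ independent columns in $\mathcal V\cap\mathcal I$, and let $\mathcal R\subseteq\mathcal V$ be the reachable subspace of $(A',B')$. By the normal form of Brunovský (1970), $\mathcal R$ has a basis in which $A'$ shifts $d$ chains, modulo $\operatorname{im}B'$, and the first vectors of the chains span $\operatorname{im}B'$. Hence $G(\xi)-A'\xi\in\operatorname{im}B'\subseteq\mathcal I$. ∎

Multiplying this basis by $\tau>0$ replaces $\phi$ by $\tau\phi(\cdot/\tau)$. This preserves the lemma and the Lipschitz constant of $\phi$.

Choose a linear isometry $J:\mathcal U\to\mathcal I$ and any $a>4\operatorname{Lip}(\phi)$. Define
$$E=aJ\Pi_{\mathcal U},\qquad \psi=a^{-1}J^{-1}\phi:\mathcal R\to\mathcal U. \tag{11}$$
Then $E\psi=\phi$, $Eq=0$, $E\mathcal S=\{0\}$, $\|E\|=a$ and $\operatorname{Lip}(\psi)\le1/4$.

The following lemma is the main step. It writes $\psi$ into a small piece of the boundary of the tube, from which the projection in (8) reads it out. As in Rockafellar (1966), the task is to find a convex object with prescribed first-order data. The orthogonality of $\mathcal R$, $\mathcal U$ and $q$ makes this possible although $\psi$ is only Lipschitz.

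**Lemma 3.** Let $q\ne0$, $m\ge2d+4$, and let $E$ be as in (11). Let $c,s\in\mathbb R^n$ and $\sigma>0$, and let $\mathcal K$ be a compact set with $\max_{e\in\mathcal K}\langle q,e\rangle<\langle q,c\rangle$. For every sufficiently small $\varepsilon>0$, there is a compact set $\Gamma\subseteq\mathbb B_\sigma(c)$ with the following property. For every compact convex $\Omega$ with $\varepsilon\Gamma\subseteq\Omega\subseteq\varepsilon\operatorname{conv}(\Gamma\cup\mathcal K)$, the system
$$x^+=A_*x+E\,\Pi_\Omega(x+q+\varepsilon s) \tag{12}$$
reproduces $g$. The solutions starting in $\mathcal O$ are uniformly $O(\varepsilon)$.

*Proof.* Decrease $\sigma$ until
$$\langle\nu,e'-e\rangle\le0\quad\text{for all }\nu\in\mathbb B_\sigma(q),\ e\in\mathbb B_\sigma(c),\ e'\in\mathcal K. \tag{13}$$
Let $\Xi\subset\mathcal R$ be the set on which all coordinates lie in $[-2,2]$. Scale the basis so that $\|\xi/2+\psi(\xi)\|\le\sigma/2$ on $\Xi$. All constants below are independent of $\varepsilon$.

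*Step 1: the boundary piece.* Put $\bar x=(I-A_*)^{-1}Ec$, $h=\bar x+s-c$, and
$$\chi(\xi)=\langle h,\xi/2+\psi(\xi)\rangle+\tfrac18\|\xi\|^2-\tfrac12\|\psi(\xi)\|^2.$$
Define $\rho:\Xi\to[-1,1]$ by
$$\big(\|q\|^2+\varepsilon\langle h,q\rangle\big)\rho+\tfrac\varepsilon2\|q\|^2\rho^2=\varepsilon\chi(\xi). \tag{14}$$
For small $\varepsilon$, the left side vanishes at $\rho=0$ and has derivative at least $\|q\|^2/2$ on $[-1,1]$. Thus $\rho$ is well defined, and both $\sup|\rho|$ and $\operatorname{Lip}(\rho)$ are $O(\varepsilon)$. Let
$$\gamma(\xi)=c+\xi/2+\psi(\xi)-\rho(\xi)q,\qquad \nu(\xi)=q+\varepsilon\big(h+\xi/2-\psi(\xi)+\rho(\xi)q\big).$$
Then $\Gamma=\gamma(\Xi)$ lies in $\mathbb B_\sigma(c)$ for small $\varepsilon$. Moreover, $\nu(\xi)=x+q+\varepsilon s-\varepsilon\gamma(\xi)$ for $x=\varepsilon(\bar x+\xi)$.

Let $\Delta$ denote the value at $\xi'\in\Xi$ minus the value at $\xi\in\Xi$. Since $\mathcal R$, $\mathcal U$ and $q$ are mutually orthogonal, (14) gives
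$$\tfrac12\langle\nu(\xi)+\nu(\xi'),\Delta\gamma\rangle=\Delta\Big[\varepsilon\chi-\big(\|q\|^2+\varepsilon\langle h,q\rangle\big)\rho-\tfrac\varepsilon2\|q\|^2\rho^2\Big]=0.$$
Therefore, for small $\varepsilon$,
$$\langle\nu(\xi),\Delta\gamma\rangle=-\tfrac12\langle\Delta\nu,\Delta\gamma\rangle=-\tfrac\varepsilon2\Big(\tfrac14\|\Delta\xi\|^2-\|\Delta\psi\|^2-\|q\|^2|\Delta\rho|^2\Big)\le0. \tag{15}$$
So $\nu(\xi)$ is an outer normal of $\operatorname{conv}\Gamma$ at $\gamma(\xi)$.

*Step 2: the projection.* Let $x=\varepsilon(\bar x+\xi+\zeta)$ with $\xi\in\Xi$, $\zeta\in\mathcal R^\perp$ and $\|\zeta\|\le1$. Write the projection of $x+q+\varepsilon s$ onto $\varepsilon\operatorname{conv}\Gamma$ as $\varepsilon(\gamma(\xi)+\delta)$. Then $\delta\in\mathcal R+\mathcal U+\mathbb Rq$ and $\|\delta\|\le2\sigma$. The residual of this projection is
$$\nu'=\nu(\xi)+\varepsilon(\zeta-\delta)=q+O(\varepsilon).$$
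By (13), the same point is the projection onto $\varepsilon\operatorname{conv}(\Gamma\cup\mathcal K)$, and hence onto $\Omega$.

From (15) and the optimality condition of the projection,
$$\langle\nu(\xi),\delta\rangle\le0\le\langle\nu',\delta\rangle.$$
Subtracting gives $\|\delta\|^2\le\langle\zeta,\delta\rangle$. Since both normals are $q+O(\varepsilon)$, the same inequalities give $|\langle q,\delta\rangle|\le O(\varepsilon)\|\delta\|$. We split $\delta$ into its three orthogonal components and use $\zeta\perp\mathcal R$ and $\mathcal U\subseteq\mathcal S^\perp$. This yields
$$\|\delta\|\le\|\Pi_{\mathcal S^\perp}\zeta\|+O(\varepsilon)\|\zeta\|. \tag{16}$$

*Step 3: the dynamics.* Since $E\gamma(\xi)=Ec+\phi(\xi)$, system (12) becomes
$$\xi^++\zeta^+=G(\xi)+\omega,\qquad \omega=A_*\zeta+E\delta. \tag{17}$$
If $\zeta=0$, then $\delta=0$ and $\omega=0$. Let $\Lambda$ consist of the points $\varepsilon(\bar x+\xi)$ for which all coordinates of $\xi$ lie in $[0,1]$. Let $Y$ return the coordinates $\xi_{11},\dots,\xi_{d1}$ of $\Pi_{\mathcal R}(x/\varepsilon-\bar x)$. By (10), $\Lambda$ is forward invariant and property 1 of Definition 2 holds.

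For property 2, recall that $\mathcal S$ is $A_*$-invariant and contains $\mathcal R$ and $\operatorname{im}E$. Thus (17) gives $\|\Pi_{\mathcal S^\perp}\zeta(t)\|\le\theta^t\|\zeta(0)\|$. With $\kappa=(1+\theta)/2$ and small $\varepsilon$, (16) implies
$$\|\zeta(t+1)\|\le\|\omega(t)\|\le\kappa\|\zeta(t)\|+a\theta^t\|\zeta(0)\|.$$
Hence $\|\zeta(t)\|$ and $\|\omega(t)\|$ are at most $C_1\kappa^t\|\zeta(0)\|$ for a constant $C_1$, as long as $\xi\in\Xi$ and $\|\zeta\|\le1$.

In the maximum norm of the coordinates, $|G(\xi)|_\infty\le\max\{1,|\xi|_\infty\}$. The perturbations $\omega(t)$ are summable. By induction, both conditions therefore persist if $|\xi(0)|_\infty<3/2$ and $\|\zeta(0)\|$ is below a suitable constant. These inequalities define $\mathcal O$. For $t\ge n$, each coordinate of $\xi(t)$ is a component of a value of $g$ plus contributions from the last $n$ perturbations. Together with (17), this proves property 2. ∎

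## 4. CLOSED-LOOP BEHAVIOR WITH TERMINAL CONDITIONS

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold with $p\ne0$ and $m\ge2d+4$. Let $g:[0,1]^d\to[0,1]^d$ be Lipschitz, and let $\ell$ be $L_\pi$ or $L_\pi^{\rm int}$. There are constants $C,\bar w_0>0$ and a gain $K$, for which $A_K$ and $A_*$ have the same eigenvalues, such that the following holds.

For every $\mathbb W$ with $\bar w\le\bar w_0$, there is an admissible tube $\Omega=-\Omega\subseteq\mathbb B_{C\bar w}(0)$ for which the undisturbed closed loop reproduces $g$ at every horizon $N\ge1$. No state, input or terminal constraint is active along the solutions starting in $\mathcal O$.

If $p$ and $A_*^\top p$ are linearly independent, the statement also holds for $\ell=L_\pi^{\max}$. In this case, the terminal conditions are centered at the optimal steady state of that cost.

*Proof.* *The gain.* Take $E$ from (11). Since $\operatorname{im}E\subseteq\operatorname{im}B$, there is a gain with $BF=E$. The matrices $A_K=A_*+E$ and $A_*$ agree on $\mathcal S$ and on $\mathbb R^n/\mathcal S$. They therefore have the same characteristic polynomial.

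If $\ell=L_\pi^{\max}$, we also require $q$ and $q'=P^{-1}(I-A_K)^\top p$ to be linearly independent. This is equivalent to $p\wedge A_K^\top p\ne0$. That expression is affine in $a$ and nonzero at $a=0$, so at most one value of $a$ must be avoided.

*The tube.* Choose an ellipsoid $\mathcal E$ centered at zero with $A_K\mathcal E\subset\operatorname{int}\mathcal E$. Let $c$ be $1+\eta$ times the maximizer of $\langle q,\cdot\rangle$ on $\mathcal E$. For $\ell=L_\pi^{\max}$, define $c'$ in the same way from $q'$. Otherwise put $c'=0$. Take $\eta>0$ so small that $A_Kc$ and $A_Kc'$ lie in $\operatorname{int}\mathcal E$.

Strict convexity of $\mathcal E$ gives $|\langle q,c'\rangle|<\langle q,c\rangle$. For $\ell=L_\pi^{\max}$, it also gives $|\langle q',c\rangle|<\langle q',c'\rangle$. Put
$$\mathcal K=\mathcal E\cup\{\pm c'\}\cup\mathbb B_\sigma(-c),\qquad \mathcal K'=\mathcal K\cup\mathbb B_\sigma(c).$$
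For small $\sigma>0$, we have $\max_{\mathcal K}\langle q,\cdot\rangle<\langle q,c\rangle$ and
$$A_K\mathcal K'\oplus\mathbb B_\sigma(0)\subseteq\mathcal E. \tag{18}$$
For $\ell=L_\pi^{\max}$, we can also ensure that $c'$ is an isolated point of $\mathcal K'$ and the unique maximizer of $\langle q',\cdot\rangle$ on it.

Set $\varepsilon=\bar w/\sigma$. Take $\Gamma$ from Lemma 3, with a vector $s$ specified below, and define
$$\Omega=\varepsilon\operatorname{conv}\big(\Gamma\cup(-\Gamma)\cup\mathcal E\cup\{\pm c'\}\big).$$
This set is symmetric and satisfies the inclusions required in Lemma 3. By (18), it satisfies (4). Its radius is $O(\bar w)$, so the design is admissible for small $\bar w$.

*The costs $L_\pi$ and $L_\pi^{\rm int}$.* Take $s=0$. By Lemma 1, the closed loop is (12) on $\mathbb D$, and Lemma 3 applies. The solutions from $\mathcal O$ and their predictions are $O(\varepsilon)$. Hence they remain in $\mathbb D$ and activate none of the stated constraints.

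*The cost $L_\pi^{\max}$.* The gradient of $L_\pi$ in its first argument at the origin is $2q'$, with respect to $\langle\cdot,\cdot\rangle$. The point $c'$ maximizes $\langle\nu,\cdot\rangle$ on $\mathcal K'$ for all $\nu$ near $q'$. By the mean value theorem, there is a neighborhood $\mathcal N$ of the origin such that, for all small $\varepsilon$,
$$L_\pi^{\max}(z,v)\ge L_\pi(z+\varepsilon c',v)\quad\text{everywhere, with equality on }\mathcal N.$$
In the variables $z$ and $u=Kz+v$, the right side is a quadratic with the same Hessian as $L$. Its optimal steady state and multiplier solve a nonsingular linear system whose right side is affine in $\varepsilon$. The steady state is therefore $O(\varepsilon)$, and the multiplier is $p+\varepsilon Ps$ for a vector $s$ that depends on neither $\varepsilon$ nor $\Gamma$. This is the vector $s$ used above.

Move the origin to this steady state, which is also optimal for $L_\pi^{\max}$. Use the terminal conditions of Section 2 with the new multiplier. Choose $r$, independently of $\varepsilon$, so small that the optimal linear predictions from $\mathbb X_{\rm f}$ stay in $\mathcal N$. The derivation of (8) needs only the quadratic lower bound on $\ell$ and equality along these predictions. Thus the closed loop is again (12), and Lemma 3 completes the proof. ∎

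**Corollary 1.** Let Assumption 1 hold with $m\ge6$, let $\ell=L_\pi$, and let $\bar w$ be sufficiently small. The following statements are equivalent.

(a) $p=0$.

(b) For every admissible design, $\mathcal J_T$ is bounded along all undisturbed solutions in $\mathbb D$.

(c) For every admissible design, all undisturbed solutions in $\mathbb D$ converge.

*Proof.* Proposition 1 shows that (a) implies (b). Under (b), identity (9) gives $Fe(t)\to0$, so $x(t)\to0$ by (8). If $p\neq0$, Theorem 1 with $g(y)=1-y$ contradicts (c). ∎

**Remark 1.** Some condition on the number of inputs is necessary in Theorem 1, although we do not claim that $2d+4$ is optimal. For $m=1$, the stabilizing gains form a bounded set. The Lipschitz constant of (8) is then bounded uniformly over all designs. So is its topological entropy, and hence that of every map it reproduces (Katok and Hasselblatt, 1995, Ch. 3).

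We next give a condition on the gain that excludes self-excitation. Let $\Phi(\zeta)=(\zeta I-A_*)^{-1}BF$ and
$$\mu(K)=\max_{|\zeta|=1}\ \max_{e\in\mathbb C^n,\,\|e\|=1}\operatorname{Re}\langle e,\Phi(\zeta)e\rangle .$$
Part (i) below is the classical circle criterion (Zames, 1966) applied to (8). Part (ii) shows that its constant is the right one for this controller.

**Theorem 2.**

(i) Let the hypotheses of Lemma 1 hold, and let $\mu(K)<1$. Then all undisturbed solutions in $\mathbb D$ converge exponentially to one equilibrium $x_\infty$. With $e_\infty=\Pi_\Omega(x_\infty+q)$,
$$\mathcal J_T=T\|Fe_\infty\|_H^2+O(1).$$

(ii) For every $\mu_0>1$, there are a problem with $n=m=3$ and an admissible design with $\mu(K)<\mu_0$ whose undisturbed closed loop has positive topological entropy. The set $\mathbb W$ is a cube, and $\Omega$ is the minimal robust positively invariant set.

*Proof.* (i) By Brouwer's theorem, $e\mapsto\Pi_\Omega(\Phi(1)e+q)$ has a fixed point $e_\infty\in\Omega$. Put $x_\infty=\Phi(1)e_\infty$. Choose $\kappa\in(\theta,1)$ so that the constant $\mu_\kappa$, defined like $\mu(K)$ from $\Phi(\kappa\zeta)$, is still below one.

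The signals $\tilde x(t)=\kappa^{-t}(x(t)-x_\infty)$ and $\tilde e(t)=\kappa^{-t}(e(t)-e_\infty)$ obey $\tilde x^+=\kappa^{-1}(A_*\tilde x+BF\tilde e)$. Projections are firmly nonexpansive, so $\|\tilde e\|^2\le\langle\tilde e,\tilde x\rangle$. Let $S_T^2=\sum_{t<T}\|\tilde e(t)\|^2$. We apply Parseval's identity to the response to the truncated input, and the Cauchy–Schwarz inequality to the free response. This gives
$$S_T^2\le\mu_\kappa S_T^2+(1-\theta^2/\kappa^2)^{-1/2}\|\tilde x(0)\|\,S_T.$$
Thus $S_T$ is bounded, and so are $\tilde e$ and $\tilde x$. The cost formula follows from (9).

(ii) The instance is constructed in Section 6. ∎

**Remark 2.** For $K=K_*$, we have $\mu(K)=0$ and the sum in (9) vanishes. In the scalar example of Klöppelt et al. (2021), the multiplier is zero and $K=-1.5$ is the optimal stabilizing gain. That example therefore lacks both ingredients of the mechanism studied here.

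## 5. CLOSED-LOOP BEHAVIOR WITHOUT TERMINAL CONDITIONS

Now let $V_{\rm f}=0$ and $\mathbb X_{\rm f}=\mathbb R^n$. If the constraints are ignored, dynamic programming gives the value function
$$z^\top P_Nz+2(p+p_N)^\top z+\text{const}$$
and the first nominal input $u=K_Nz+k_N$. Here $P_N$ and $K_N$ are the Riccati iterates starting from $P_0=0$, and
$$p_0=-p,\qquad p_N=(A+BK_N)^\top p_{N-1},\qquad k_N=-(R+B^\top P_{N-1}B)^{-1}B^\top p_{N-1}.$$
Since $P_N\to P$ and $K_N\to K_*$, we have $p_N\to0$ and $k_N\to0$. For large $N$, the nominal closed loop thus has the equilibrium $\bar z_N=(I-A-BK_N)^{-1}Bk_N$, and $\bar z_N\to0$.

**Theorem 3.** Let Assumption 1 hold with $p\ne0$ and $m\ge2d+4$, and let $\ell$ be $L_\pi$ or $L_\pi^{\rm int}$. There is $N_0$ with the following property. Let $N\ge N_0$, and suppose that the unconstrained optimal prediction from $\bar z_N$ lies in $\operatorname{int}\mathbb Z$.

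Then, for every Lipschitz map $g:[0,1]^d\to[0,1]^d$, there are a stabilizing gain $K$ and $\bar w_0>0$ such that every $\mathbb W$ with $\bar w\le\bar w_0$ admits a symmetric tube of radius $O(\bar w)$ for which the undisturbed closed loop reproduces $g$.

*Proof.* Up to a constant, the unconstrained value function is $\|z-\bar z_N+q_N\|_{P_N}^2$, where
$$q_N=\bar z_N+P_N^{-1}(p+p_N)\to q.$$
Choose $N_0$ so that $q_N\ne0$ and $\|A+BK_N\|_{P_N}<1$ for all $N\ge N_0$.

The unconstrained value is a lower bound on $V_N$. For fixed $K$ and small tubes, it is attained on a fixed neighborhood of $\bar z_N$, by the interiority hypothesis. As in Lemma 1, the closed loop near $\bar z_N$ is therefore (8) in the variable $x-\bar z_N$, with $(P,K_*,q)$ replaced by $(P_N,K_N,q_N)$.

Lemmas 2 and 3 and the construction in Theorem 1 use only $\|A_*\|<1$, $q\ne0$ and the rank of $B$. They apply to the replaced data. ∎

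## 6. EXAMPLES

The tube in Theorem 1 is built for $g$ and need not be minimal. Here we show that chaos also occurs with a cubic disturbance set and the minimal tube. Let
$$x^+=u+w,\qquad Q=R=I,\qquad \mathbb W=[-1,1]^n,\qquad K^2=0.$$
The minimal robust positively invariant set is $\Omega=\mathbb W\oplus K\mathbb W$. Moreover, $P=I$, $K_*=0$, $H=2I$ and $q=p$.

We take $r$ and the cube $\mathbb Z$ large enough that the design is admissible and the unconstrained predictions from $\mathbb X_{\rm f}$ are feasible. Then $\Omega\subseteq\mathbb D$. The formulas of Section 5 show that the schemes with and without terminal conditions coincide on $\mathbb D$ for $N\ge2$. Lemma 1 gives
$$x^+=K\,\Pi_\Omega(x+p),\qquad \mathcal J_T=2\sum_{t=1}^T\|x(t)\|^2+O(1). \tag{19}$$
In particular, $\Omega$ is forward invariant. Nominal MPC would reach the origin in one step.

Let $p=K\bar e+\hat p$ with $\bar e\in\{-1,1\}^n$, and put $\nu=x+\hat p-\operatorname{sat}(x+\hat p)$. This vector is normal to $\mathbb W$ at $\operatorname{sat}(x+\hat p)$. If
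$$\bar e_i\,(K^\top\nu)_i\ge0\quad\text{for all }i, \tag{20}$$
it is also normal to $K\mathbb W$ at $K\bar e$. In that case $\Pi_\Omega(x+p)=K\bar e+\operatorname{sat}(x+\hat p)$, and
$$x^+=K\operatorname{sat}(x+\hat p). \tag{21}$$

**The tent map (proof of Theorem 2(ii)).** Let $n=3$, $1<\alpha\le2$, $\beta>0$ and $\tau\ge1+2\alpha/\beta$. Set
$$b=(\alpha,-\alpha,\beta)^\top,\quad K=b\,(1,1,0),\quad \bar e=(1,1,1)^\top,\quad \hat p=(-1,3,\tau)^\top.$$
For $x=\eta b$ with $\eta\in[0,2]$, we find
$$b^\top\nu=\alpha(\alpha\eta-2)+\beta(\beta\eta+\tau-1)\ge0,$$
so (20) holds. By (21), $x^+=\eta^+b$ with
$$\eta^+=\operatorname{sat}(\alpha\eta-1)+\operatorname{sat}(3-\alpha\eta)=\min\{\alpha\eta,\,4-\alpha\eta\}.$$
This is a tent map of $[0,2]$ with slopes $\pm\alpha$. Its topological entropy is $\log\alpha>0$ (Misiurewicz and Szlenk, 1980).

Here $\Phi(\zeta)=K/\zeta$, so $\mu(K)$ is the numerical radius of $K$. Since $b\perp(1,1,0)^\top$, it equals $\|b\|/\sqrt2=\sqrt{\alpha^2+\beta^2/2}$. This tends to one as $\alpha\downarrow1$ and $\beta\downarrow0$. ∎

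For concrete numbers, take $\alpha=2$, $\beta=1$ and $\tau=6$, so that $p=(3,-1,8)^\top$. Every state in $\mathbb D$ is mapped to the line $\mathbb Rb$. By continuity, an open set of states is mapped into the segment $[0,2]\,b$.

On this segment, the closed loop is the full tent map, which is ergodic for Lebesgue measure. Hence (19) gives
$$\mathcal J_T/T\to2\cdot9\cdot\tfrac43=24\qquad\text{for almost every }\eta(0)\in[0,2].$$
On the other hand, $\mathcal J_T$ is bounded exactly if the orbit hits zero, that is, if $\eta(0)$ is a dyadic rational. Without any disturbance, a loss proportional to $T$ is incurred for almost all initial states on the segment, and avoided on a dense subset.

**No exact test.** The same family shows that no algorithm can replace the sufficient condition of Theorem 2(i) by an exact test of finite cost. We use the following theorem of Blondel et al. (2001): given a rational square matrix $M$, it is undecidable whether all solutions of $\xi^+=\operatorname{sat}(M\xi)$ converge to zero. Löfberg (2026) starts from the same family of systems.

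**Proposition 2.** In the setting of this section, with rational $K$ and $p$ and with $n$ part of the input, it is undecidable whether $\mathcal J_T$ is bounded for all $x(0)\in\Omega$.

*Proof.* Given $M$, compute a positive rational vector $k$ that is orthogonal to no nonzero column of $M$. With $x=(x_1,x_2,x_3)$, set
$$K=\begin{bmatrix}I\\I\\0\end{bmatrix}M\begin{bmatrix}I&-I&I\end{bmatrix},\qquad \hat p=(0,\tau k,\tau k).$$
Then $K^2=0$. For a computable large $\tau$ and all $x\in\Omega$, the last two blocks of $x+\hat p$ saturate at $+1$. Moreover, $M^\top(\nu_1+\nu_2)=M^\top(\tau k+O(1))$ has a sign pattern independent of $x$. So (20) holds for a fixed $\bar e$, and (21) reads
$$x^+=(M\operatorname{sat}x_1,\ M\operatorname{sat}x_1,\ 0).$$
Thus $\xi=\operatorname{sat}x_1$ obeys $\xi^+=\operatorname{sat}(M\xi)$, and $\xi(0)$ ranges over the whole cube.

A solution that tends to zero eventually obeys $\xi^+=M\xi$, so it converges exponentially. By (19), $\mathcal J_T$ is therefore bounded exactly if $\xi(t)\to0$. ∎

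## 7. CONCLUSION

We studied tube-based economic MPC with a free nominal initial state in the absence of disturbances, for linear systems with a strictly convex quadratic cost and an interior optimal steady state. With terminal conditions and the original stage cost, closed-loop dissipativity can hold only if the steady-state multiplier is zero. For any other multiplier, with enough inputs and small disturbance sets, the tube design alone can make the loop reproduce any Lipschitz map of a cube. A circle criterion with a sharp constant prevents this.

These results do not contradict the convergence guarantees of Klöppelt et al. (2021), which assume closed-loop dissipativity. Nor do they apply to schemes that add a storage constraint (Schwenkel et al., 2020) or an initial cost (Villanueva et al., 2020). They show what such additions protect against, even when the plant is linear, the online problem is convex and the model is exact.
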